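# ESTIMATES OF A NORMAL MEAN THAT ARE MINIMAX IN MANY SUBPROBLEMS AT ONCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks how much of the Stein effect remains when the estimate is not allowed to harm anyone who uses only a part of it. Let $X$ be normal in $\mathbb R^p$ with mean $\xi$ and identity covariance, and let $P_V$ be the orthogonal projection on a subspace $V$. We call an estimate $\hat\xi$ *minimax on $V$* if

$$E^\xi\|P_V(\hat\xi-\xi)\|^2\le \dim V\quad\text{for all }\xi\in\mathbb R^p .$$

Its *saving* is $p-E^\xi\|\hat\xi-\xi\|^2$. We look for the largest saving among estimates that are minimax on $\mathbb R^p$ and on every member of a given family of subspaces. The members must have dimension at least three, since otherwise $P_VX$ is admissible and cannot be altered (Stein, 1956).

The estimate $(1-a/\|X\|^2)X$ of James and Stein (1961) suggests that little can be saved. It is minimax on a subspace of dimension $k$ only if $a\le 2(k-2)$, and then it saves at most $4(k-2)$, however large $p$ is. We show that much more is possible, and find the limit in three cases.

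**Finite families.** For any family of subspaces of dimension at least three that includes $\mathbb R^p$, shrinking $X$ by the least of their James–Stein factors is minimax on all of them. With a change of constant, this rule is asymptotically the best possible for the worst family. Consider $N$ subspaces of dimension $k\ge3$, let $q$ be the upper $1/N$ point of $\chi^2_k$, and suppose $\log p\ll q\ll p$. Under a spherical normal prior of fixed positive variance, the largest fraction of the Bayes saving that can be kept for every such family is asymptotic to

$$1-\Bigl(1-\frac{2(k-2)}{q}\Bigr)_+^2 .$$

In this range, therefore, exact protection of all the subproblems is asymptotically free if and only if $\limsup(\log N)/k\le(1-\log2)/2$.

**All sets of three or more coordinates.** One explicit estimate improves on $X$ for every such set. When all $|\xi_i|\le M$, with $M\ge1$, it saves at least a constant multiple of $p/\{M(M+\sqrt{\log p})\}$, without knowledge of $M$. This order cannot be improved.

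**All subspaces of dimension at least $k\ge3$.** The largest saving that can be guaranteed on $\|\xi\|\le r$ is asymptotic to $4(k-2)p/r^2$, provided $k\ll p$ and $r^2\gg k+\sqrt p$.

The starting point is Stein (1974). His Section 4 chooses a scalar factor for a correction of given direction. His Section 5 truncates the correction at an order statistic, a device studied further by Dey and Berger (1983). That section follows Efron and Morris (1972), who wanted to protect individual coordinates and accepted a bounded excess risk in each; see Koenker and Gu (2026) for recent work of that kind. We use both of Stein's devices, but allow no excess in any protected subproblem.

The closest earlier work is that of Brown (1975) and Shinozaki (1980), who gave conditions for the existence of an improvement under a whole class of quadratic losses. Existence for subspaces of dimension at least three is thus known, and our subject is the size of the improvement. Matsuda and Strawderman (2022) obtain simultaneous minimaxity for a special family, the linear combinations of the columns of a mean matrix. Maruyama (2014) uses non-Euclidean norms in the James–Stein denominator, under total loss. Approximate guarantees for many overlapping groups appear in learning theory (Rothblum and Yona, 2021).

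Section 2 contains the two basic tools. The general estimate is given in Section 3 and its optimality is proved in Section 4. Sections 5 and 6 treat sets of coordinates and all subspaces, and Section 7 treats unknown variance. Numbering starts afresh in each section.

## 2. The Excess Risk and a Bound on the Bias

The constructions rest on Stein's unbiased estimate of risk. Most of the impossibility results rest on a bound for the bias of a minimax estimate.

Write $\hat\xi=X+g(X)$ and $Z=X-\xi$. For a symmetric matrix $Q$ with $0\le Q\le I$, the excess risk over $X$ under the loss $(\hat\xi-\xi)'Q(\hat\xi-\xi)$ is

$$\Delta_Q(\xi)=E^\xi[g'Qg+2g'QZ].\tag{1}$$

We write $\Delta_V$ when $Q=P_V$, and $\Gamma=-\Delta_I$ for the saving. If $\hat\xi$ is minimax on $\mathbb R^p$, the triangle inequality gives

$$E^\xi\|g\|^2\le4p\quad\text{for all }\xi.\tag{2}$$

Suppose $g$ is locally Lipschitz outside a finite union of subspaces of codimension at least two, and that $\|g\|^2$ and $\|\nabla g\|$ have finite expectations. Then Stein's identity (1974, Section 2) gives

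$$\Delta_Q(\xi)=E^\xi[g'Qg+2\operatorname{tr}(Q\nabla g)].\tag{3}$$

The next lemma uses the differential inequality method of Hodges and Lehmann (1951) and Stein (1956).

**Lemma 1:** Let $X+g(X)$ satisfy (2) and be minimax on $V$, of dimension $k\ge3$. Let $\eta\perp V$ and $\mu>0$, and let $\xi=\eta+\mu v$, with $v$ uniform on the unit sphere of $V$. Then

$$-E[g(X)\cdot P_V\xi]\le2(k-2).\tag{4}$$

**Proof:** The function $b(\xi)=E^\xi P_Vg$ is smooth, and its divergence along $V$ is $E^\xi[g'P_VZ]$. By (1) and Jensen's inequality,

$$\|b\|^2+2\operatorname{div}_Vb\le0.$$

Let $\phi(\mu)$ be the left side of (4). The average of $\|b\|^2$ over $v$ is at least $\phi^2/\mu^2$. By the divergence theorem, the average of $-\operatorname{div}_Vb$ is $\mu^{1-k}(\mu^{k-2}\phi)'$. Hence

$$2\mu\phi'\ge\phi\,\{\phi-2(k-2)\}.$$

If $\phi(\mu_0)>2(k-2)$, then $\phi$ increases beyond $\mu_0$, and there $(1/\phi)'\le-c/\mu$ for some $c>0$. This forces $1/\phi$ to become negative, a contradiction. ∎

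For $g=-aX/\|X\|^2$, the left side of (4) tends to $a$ as $\mu\to\infty$. This gives the restriction $a\le2(k-2)$ quoted in Section 1.

## 3. A Scalar Factor Acceptable in Every Subproblem

Let each subproblem propose a shrinkage factor, and adopt the smallest. We show that this protects all of them, however they overlap, and then bound the saving.

**Theorem 1:** Let $p\ge3$, and let $\mathcal Q$ be any family of symmetric matrices $0\le Q\le I$ that contains $I$. Let numbers $a_Q$ be given, with $a_*=\inf a_Q>0$ and

$$a_Q+4\sqrt{a_Q/a_*}\le2\operatorname{tr}Q\quad\text{for all }Q\in\mathcal Q.\tag{1}$$

Then the estimate

$$\hat\xi=(1-\lambda(X))X,\qquad\lambda(x)=\inf_{Q\in\mathcal Q}\frac{a_Q}{x'Qx},\tag{2}$$

has $\Delta_Q(\xi)\le0$ for all $Q\in\mathcal Q$ and all $\xi$. Its saving is

$$\Gamma(\xi)=E^\xi[2(p-2)\lambda-\lambda^2\|X\|^2].\tag{3}$$

**Proof:** Put $R(x)=\lambda(x)^{-1/2}=\sup_Q(x'Qx/a_Q)^{1/2}$. This is a norm with Lipschitz constant at most $a_*^{-1/2}$. For $g=-x/R^2$, both $\|g\|^2$ and $\|\nabla g\|$ are $O(\|x\|^{-2})$, so (2.3) applies. Its integrand is

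$$\frac{x'Qx}{R^4}-\frac{2\operatorname{tr}Q}{R^2}+\frac{4\,Qx\cdot\nabla R}{R^3}.$$

Since $\|Qx\|^2\le x'Qx\le a_QR^2$, this is at most

$$R^{-2}\{a_Q-2\operatorname{tr}Q+4\sqrt{a_Q/a_*}\}\le0.$$

For $Q=I$, Euler's relation $x\cdot\nabla R=R$ gives (3). ∎

Two choices of the constants will be used. If all traces are at least three, we may take $a_Q=\operatorname{tr}Q-2$. Then $a_*\ge1$, and (1) follows from $4\sqrt a\le a+4$.

If $V_1,\dots,V_N$ have a common dimension $k\ge3$ with $2(k-2)\le p-2$, we may instead take

$$\lambda(x)=\min\Bigl\{\frac{p-2}{\|x\|^2},\ \frac{2(k-2)}{\max_j\|P_{V_j}x\|^2}\Bigr\}.\tag{4}$$

Here (1) holds with equality for each $V_j$, and holds as before for $I$. For both choices, the integrand of (3) is at least $(p-2)\lambda$.

**Corollary 1:** Consider $N$ subspaces of dimensions at least $k\ge3$, one of which is $\mathbb R^p$. The estimate (2) with $a_V=\dim V-2$ is minimax on each. With $m^2=\max_V\|P_V\xi\|^2/\dim V$, it satisfies

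$$\Gamma(\xi)\ge\frac{p-2}{9\{1+m^2+(2+2\log N)/k\}}.$$

**Proof:** Let $\zeta=\max_V(\|P_VZ\|-\sqrt{\dim V})_+$. Gaussian concentration gives $P(\zeta>t)\le Ne^{-t^2/2}$, so $E\zeta^2\le2+2\log N$. Since $\dim V-2\ge\frac13\dim V$, we have $R^2\le9(1+m^2+\zeta^2/k)$. Finally, $\Gamma\ge(p-2)E\lambda\ge(p-2)/ER^2$. ∎

When the subproblems are large, (4) does as well as the best constant factor that is harmless at the true mean.

**Corollary 2:** Let $\Gamma_0(\xi)$ be the greatest saving at $\xi$ of an estimate $(1-b)X$, with $b$ constant, subject to $\Delta_{V_j}(\xi)\le0$ for all $j$. If $k\to\infty$, $\log N=o(k)$ and $2(k-2)\le p-2$, then (4) gives $\Gamma(\xi)\ge(1-o(1))\Gamma_0(\xi)$, uniformly in $\xi$ and in the subspaces.

**Proof:** The best constant is

$$b=\min\Bigl\{\frac p{p+\|\xi\|^2},\ \min_j\frac{2k}{k+\|P_{V_j}\xi\|^2}\Bigr\},$$

and $\Gamma_0=2pb-b^2(p+\|\xi\|^2)\ge pb$. By the usual tail bounds and a union bound, the ratios of $\|X\|^2$ and of all the $\|P_{V_j}X\|^2$ to their expectations tend to one in probability, uniformly. So the integrand of (3), which is nonnegative, equals $(1+o_P(1))\Gamma_0$. ∎

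## 4. The Greatest Attainable Efficiency

We now show that, for a typical family of subspaces in the range (2) below, no estimate of any form improves asymptotically on (3.4). A moderately large component of $\xi$ in one of many subspaces cannot be located from the data. It is therefore shrunk like every other component, and Lemma 2.1 limits that shrinkage.

Fix $\tau>0$ and put $\sigma^2=1+\tau^2$. Under the prior $N(0,\tau^2I)$, the Bayes estimate has average saving $p/\sigma^2$. We define the *efficiency* of an estimate as

$$e=\frac{\sigma^2}{p}\int\Gamma\,dN(0,\tau^2I).$$

For $k\ge3$ and $N\ge2$, define $q$ and $e^*$ by

$$P(\chi^2_k>q)=\frac1N,\qquad e^*=H\Bigl(\frac{2(k-2)}q\Bigr),\qquad H(y)=1-(1-y)_+^2.\tag{1}$$

The number $q$ is of order $k+\log N$. The function $H$ is concave and nondecreasing, with $H(0)=0$. Throughout this section $p\to\infty$, and $k$ and $N$ vary so that

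$$q/\log p\to\infty,\qquad q/p\to0.\tag{2}$$

For the two lemmas, assume also that $q\ge1.9k$. Fix $0<\varepsilon<1/10$ and put

$$s=(1-\varepsilon)\sigma^2q,\qquad\theta=\frac{s-k}{\tau^2p}.$$

Then $\theta>0$ and $\theta\to0$. For a subspace $V$ of dimension $k$, let $E_V$ refer to the prior

$$\xi=\rho\,(\sqrt\theta\,v+\sqrt{1-\theta}\,w).$$

Here $\rho^2\sim\tau^2\chi^2_p$, and $v$ and $w$ are uniform on the unit spheres of $V$ and $V^\perp$, all independently. Note that $E_V\|P_VX\|^2=s$.

Let $\bar E$ be the average of $E_V$ over a uniformly distributed $V$. Under $\bar E$, the law of $\xi$ is exactly $N(0,\tau^2I)$. Let $f$ be the density of $N(0,\sigma^2I)$, and write the density of $X$ under $E_V$ as $L_Vf$.

**Lemma 1:** For large $p$, the event $L_V(X)>Np^{-3}$ has probability at most $p^{-5}$ under $E_V$.

**Proof:** Both laws of $X$ are invariant under the orthogonal groups of $V$ and $V^\perp$. So $L_V$ is the ratio of the two densities of the pair

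$$(y,z)=(\|P_VX\|^2,\ \|P_{V^\perp}X\|^2)/\sigma^2.$$

Given $\xi$, the two squared norms are independent noncentral chi-squares with at least two degrees of freedom, so each has density at most $1/2$. With $c_n$ the density of $\chi^2_n$, it follows that

$$L_V\le\frac{\sigma^4}{4\,c_k(y)\,c_{p-k}(z)}.\tag{3}$$

Under $E_V$, the sum $y+z$ is exactly $\chi^2_p$, and

$$\sigma^2y=\theta\rho^2+2P_V\xi\cdot Z+\|P_VZ\|^2.$$

Normal and chi-square tail bounds, together with (2), show that with probability at least $1-p^{-5}$,

$$y=(1-\varepsilon+o(1))q,\qquad z=p-k+O(q+\sqrt{p\log p}).$$

On this event, Stirling's formula gives

$$c_{p-k}(z)\ge\exp\{-O(q^2/p+\log p)\}=e^{-o(q)}.$$

For $u\ge0.8q$ we have $(\log c_k)'(u)\le k/(2u)-1/2\le-1/6$. Hence $1/N\le6c_k(q)$ and $c_k(y)\ge c_k(q)e^{(q-y)/6}$. Substituting in (3) gives $L_V\le Ne^{-\varepsilon q/6+o(q)}$, which is less than $Np^{-3}$ by (2). ∎

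The next lemma is a form of the soft covering argument of Wyner (1975). It allows $g$ to depend on the subspaces.

**Lemma 2:** Let $V_1,\dots,V_N$ be independent and uniformly distributed, and let $U$ stand for $P_V\xi$ or $P_VZ$. With probability tending to one, uniformly over all $g$ satisfying (2.2),

$$\frac1N\sum_jE_{V_j}[g(X)\cdot U]=\bar E[g(X)\cdot U]+O(p^{-1/4}).$$

**Proof:** We have $E_V\|U\|^4=O(p^2)$. By Hölder's inequality and Lemma 1, the event $L_V>Np^{-3}$ contributes $O(p^{1/2}p^{1/2}p^{-5/4})$ to $E_V[g\cdot U]$, for every $V$.

The remaining part is the inner product in $L^2(f)$ of $g$ with

$$h_V(x)=E_V[U\mid X=x]\;L_V(x)\,1\{L_V(x)\le Np^{-3}\}.$$

In that space, $\|h_V\|^2\le Np^{-3}E_V\|U\|^2=O(Np^{-2})$. So the expected squared distance of $N^{-1}\sum_jh_{V_j}$ from its mean is $O(p^{-2})$. By Markov's inequality, the distance is at most $p^{-3/4}$ with probability tending to one. The norm of $g$ is at most $2\sqrt p$, and the result follows. ∎

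**Theorem 1:** Fix $\tau>0$ and assume (2).

(a) For every family of $N$ subspaces of dimension $k$, the estimate given by (3.4) has $e\ge(1-o(1))e^*$, uniformly in the family.

(b) Let the $N$ subspaces be independent and uniformly distributed, and let $\gamma>0$. With probability tending to one, every estimate that is minimax on each of them and on $\mathbb R^p$ has $e\le(1+\gamma)e^*$.

**Proof:** (a) Let $Y$ be standard normal and $W=\max_j\|P_{V_j}Y\|^2$. By (3.3) and homogeneity,

$$e=E\Bigl[\frac{(p-2)^2}{p\|Y\|^2}\,H\Bigl(\frac{2(k-2)\|Y\|^2}{(p-2)W}\Bigr)\Bigr].$$

Since $\|Y\|^2/p\to1$ in probability, it suffices to show that $P\{W>(1+\gamma)q\}\to0$ for each $\gamma>0$. The survival function of $\chi^2_k$ is log-concave and equals one at zero, so $P\{\chi^2_k>(1+\gamma)q\}\le N^{-1-\gamma}$. This settles subsequences on which $N\to\infty$. On those with $N$ bounded, $q\sim k\to\infty$ and the law of large numbers applies.

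(b) Put $d=-\bar E[g\cdot X]/p$. Under the normal prior, the conditional means of $\xi$ and $Z$ given $X$ are $\tau^2X/\sigma^2$ and $X/\sigma^2$. Also $\bar E\|g\|^2\ge pd^2/\sigma^2$ by the Schwarz inequality. Thus

$$0\le e\le2d-d^2\le H(d).\tag{4}$$

If $q\le2(k-2)$, then $e^*=1$ and there is nothing more to prove. Otherwise $q\ge1.9k$ for large $p$, and the lemmas apply.

Let $u=\xi/\|\xi\|$ and $\kappa=(k-\theta)/(p-1)$. Invariance under the orthogonal transformations that fix $\xi$ gives

$$\bar E[P_V\mid\xi]=\kappa I+(\theta-\kappa)uu'.$$

Both $\theta$ and $\kappa$ are $O(q/p)$, and $|\bar E[(g\cdot u)(u\cdot Z)]|\le2\sqrt p$. Therefore

$$-\bar E[g\cdot P_V\xi]=\frac{(s-k)d}{\sigma^2},\qquad-\bar E[g\cdot P_VZ]=\frac{kd}{\sigma^2}+O\Bigl(\frac q{\sqrt p}\Bigr).\tag{5}$$

We work on the event of Lemma 2. By passing to subsequences, it is enough to consider two cases.

Suppose first that $q/k\to\infty$. Lemma 2.1, applied conditionally on $\rho$ and $w$, gives $-E_{V_j}[g\cdot P_{V_j}\xi]\le2(k-2)$ for each $j$. Averaging over $j$ and using (5),

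$$(s-k)d/\sigma^2\le2(k-2)+o(1).$$

Suppose next that $q=O(k)$, so that $k\to\infty$. Put $\beta=2k/s$. Since

$$\|P_Vg\|^2\ge-2\beta\,g\cdot P_VX-\beta^2\|P_VX\|^2,$$

minimaxity on $V=V_j$ implies

$$-2\beta E_V[g\cdot P_VX]+2E_V[g\cdot P_VZ]\le\beta^2s.$$

Averaging over $j$ and using (5),

$$2kd/\sigma^2\le4k^2/s+o(k).$$

In both cases we obtain

$$d\le(1+o(1))\,\frac{2(k-2)}{(1-\varepsilon)q}.$$

By (4) and the concavity of $H$, it follows that $e\le(1+o(1))e^*/(1-\varepsilon)$. Since $\varepsilon$ may be taken arbitrarily small, (b) is proved. ∎

If $(\log N)/k\to c<\infty$, Cramér's theorem gives $q/k\to y$, where $y\ge1$ solves $y-1-\log y=2c$. Then $e^*\to1$ exactly when $y\le2$, that is, when $c\le(1-\log2)/2$. If $(\log N)/k\to\infty$, then $q\sim2\log N$ and $e^*\sim2(k-2)/\log N$.

Part (b) concerns typical families. Special families can allow a larger saving than (3.4) provides, as the next section shows.

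## 5. Estimates Which Are Minimax on Every Three Coordinates

For the family of all triples of coordinates and bounded means, the estimates of Section 3 save an amount of order $p/\log p$. Adding a multiple of Stein's truncated vector raises this to $p/\sqrt{\log p}$, which is the best possible order.

Let $p\ge4$ and $m=\lfloor p/2\rfloor+1$. Let $t(x)$ be the $m$th smallest of the $|x_i|$, and let $R(x)^2$ be the sum of the three largest $x_i^2$. Define

$$g_i(x)=-\frac{3x_i}{4R^2}-\frac{\psi_i(x)}{7R},\qquad\psi_i(x)=\operatorname{sgn}(x_i)\min\Bigl\{\frac{|x_i|}{t},1\Bigr\}.\tag{1}$$

**Theorem 1:** On every set of three or more coordinates, and for every $\xi$, the estimate $X+g(X)$ has strictly smaller risk than $X$. Moreover,

$$\Gamma(\xi)\ge\frac{p}{22\,(1+\|\xi\|^2/p)^{1/2}\,\bigl(\max_i|\xi_i|+2\sqrt{\log2p}\bigr)}.\tag{2}$$

**Proof:** The function $g$ is locally Lipschitz where $t>0$, and $\|g\|^2+\|\nabla g\|=O(t^{-2})$. Since $m\ge3$, we have $t^{-2}\le3\sum_S\|x_S\|^{-2}$, the sum being over all triples $S$. So (2.3) applies.

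Almost everywhere, $\partial_i\psi_i=1/t$ for the $m-1$ coordinates with $|x_i|<t$, and $\partial_i\psi_i=0$ for the others. For a triple $S$ we have $\|x_S\|\le R$ and $\|\psi_S\|/7\le1/4$, and also $\|\nabla R\|\le1$. Hence $\|g_S\|\le1/R$, and

$$\sum_{i\in S}\partial_ig_i\le\frac{-\frac94+\frac32+\frac14}{R^2}-\frac1{7R}\sum_{i\in S}\partial_i\psi_i.$$

It follows that

$$\sum_{i\in S}(g_i^2+2\partial_ig_i)\le-\frac2{7R}\sum_{i\in S}\partial_i\psi_i.$$

Averaging over triples extends this inequality to every larger set. Its right side has negative expectation, which proves the first assertion. For the set of all coordinates it gives

$$\Gamma\ge\frac{2(m-1)}7\,E\frac1{tR}\ge\frac{2(m-1)}{7\,(Et^2\,ER^2)^{1/2}}.$$

Now $m-1\ge2p/5$, $t^2\le2\|X\|^2/p$ and $R^2\le3\max_iX_i^2$. Together with $E\max_iZ_i^2\le4\log2p$, these give (2). ∎

The converse combines the Lagrangian argument of Hodges and Lehmann (1952), the cosine-squared prior used by Bickel (1981), and the second moment calculation familiar from sparse detection (Ingster, 1997).

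**Theorem 2:** There is an absolute constant $C$ such that, for $p\ge4$ and $M\ge1$, every estimate that is minimax on all triples of coordinates satisfies

$$\inf_{\max|\xi_i|\le M}\Gamma(\xi)\le\frac{Cp}{M(M+\sqrt{\log p})}.$$

**Proof:** Write $J(f)=\int f'^2/f$, whether or not $f$ has integral one. Convolution with the standard normal density does not increase $J$, and a probability distribution so convolved has $J\le1$.

Suppose $\xi_1$ is independent of the other means, and let $f$ be the marginal density of $X_1$. Given the other observations, the excess risk of the first coordinate is

$$\int(g_1^2f-2g_1f')\,dx_1\ge-J(f).\tag{3}$$

The probability density $M^{-1}\cos^2(\pi\theta/2M)$ on $[-M,M]$ has $J=\pi^2/M^2$. Using it for each $\xi_i$ independently shows that the infimum is at most $\pi^2p/M^2$. This suffices when $2M\ge A$, where $A=\frac14\sqrt{\log p}$.

Suppose now that $2M<A$. Let $G$ be uniform on $[-M,M]$. The measure with density $M^{-1}\cos^2(\pi\theta/2A)$ on $[-A,A]$ dominates $G$. It can thus be written $G+\alpha G_1$, with $G_1$ a probability measure and $1+\alpha=A/M$. Let $f$ and $h$ be the marginal densities for $G$ and $G_1$. Then

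$$J(f+\alpha h)\le\frac{\pi^2}{MA},\qquad K=\int\frac{h^2}f\le e^{(A+M)^2}\le p^{9/64},$$

where the bound on $K$ uses the joint convexity of $h^2/f$.

We bound the average saving under the product prior $G^p$. Averaging the estimate over permutations preserves the constraints and does not decrease this average. We may therefore assume that it is permutation equivariant. Let $\delta_0$ be the excess risk of the first coordinate under $G^p$, and $\delta_1$ its excess risk under $G_1^3\times G^{p-3}$. The average saving is $-p\delta_0$. Minimaxity on the first three coordinates gives $\delta_1\le0$.

Let $F_0$ and $F_1$ be the laws of $(X_2,\dots,X_p)$ under these two priors. Since $g_1$ is symmetric in these variables, we may replace $F_1$ by its average over permutations. Two random pairs from $p-1$ indices meet with probability at most $4/(p-1)$, so

$$\int\Bigl(\frac{dF_1}{dF_0}\Bigr)^2dF_0\le1+\frac{4K^2}{p-1}.$$

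The total variation distance $\omega$ between $F_0$ and $F_1$ is therefore at most $2p^{-1/3}$.

Apply (3) to $f+\alpha h$ on the common part $\min(F_0,F_1)$, and to $f$ and $h$ separately on the two remainders. This gives

$$\delta_0\ge\delta_0+\alpha\delta_1\ge-J(f+\alpha h)-\omega(1+\alpha)\ge-\frac{\pi^2+2A^2p^{-1/3}}{MA}.$$

The numerator is bounded, and the theorem follows. ∎

By (2), the estimate (1) attains this order for all $M\ge1$ at once. We have not determined the best constant.

## 6. The Case of All Subspaces of a Given Dimension

When every subspace of dimension $k$ is protected, (3.4) reduces to the James–Stein estimate with $a=2(k-2)$. A larger saving is obtained by centering the denominator. For $3\le k\le p$, put $T=\|X\|^2$ and

$$\hat\xi=\Bigl(1-\frac{2(k-2)}{w(T)}\Bigr)X,\qquad w(T)=2k+2\sqrt p+(T-p)_+.\tag{1}$$

**Theorem 1:**

(a) The estimate (1) is minimax on every subspace of dimension at least $k$.

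(b) Every estimate with this property satisfies, for all $r>0$,

$$\inf_{\|\xi\|\le r}\Gamma(\xi)\le\frac{4(k-2)p}{r^2}.$$

(c) If $p\to\infty$, $k/p\to0$ and $r^2/(k+\sqrt p)\to\infty$, then (1) attains this bound to within a factor $1-o(1)$.

**Proof:** (a) A projection of higher rank is a positive combination of projections of rank $k$, so we may take $\dim V=k$. Let $a=2(k-2)$. Since $0\le w'\le1$ and $a+4=2k$, formula (2.3) gives

$$\Delta_V\le2ka\,E\bigl[\|P_VX\|^2w^{-2}-w^{-1}\bigr].\tag{2}$$

The variable $\|P_{V^\perp}X\|^2$ is independent of $P_VX$, and is a mixture of central chi-squares with at least $p-k$ degrees of freedom. Using $E[\chi^2_nF(\chi^2_n)]=nEF(\chi^2_{n+2})$, we obtain

$$E\bigl[\|P_{V^\perp}X\|^2w^{-2}\bigr]\ge(p-k)\,E\,w(T+\chi^2_2)^{-2}\ge(p-k)\,E[w^{-2}-4w^{-3}].$$

Here $\chi^2_2$ is independent of $T$. The last step holds because the derivative of $w^{-2}$ on $[T,\infty)$ is at least $-2w(T)^{-3}$. Consequently,

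$$E\bigl[\|P_VX\|^2w^{-2}\bigr]\le E\,\frac{T-p+k+4p/w}{w^2}\le E\,w^{-1},$$

since $4p/w\le2\sqrt p$. So the right side of (2) is at most zero.

(b) Let $b(\xi)=E^\xi g$. By (2.1), $\Gamma\le-2\operatorname{div}b$. Apply Lemma 2.1 with $\eta=0$ and $\mu=r$, and average over a uniformly distributed $V$. This shows that the average of $-b\cdot\xi$ over the sphere $\|\xi\|=r$ is at most $2(k-2)$. By the divergence theorem, the average of $\Gamma$ over the ball is at most $4(k-2)p/r^2$.

(c) Formula (2.3) and the inequality $T\le p+w$ give

$$\Gamma\ge2a\,E\,F(1/w),\qquad F(y)=(p-k)y-kpy^2.$$

We have $1/w\le y_0=1/(2k+2\sqrt p)$. For large $p$, the concave function $F$ is nonnegative on $[0,y_0]$, and

$$F(y_0)\ge(p/2-k)y_0\ge p/r^2.$$

Uniformly on the ball, $w\le(1+o(1))r^2$ with probability tending to one. On that event, concavity gives $F(1/w)\ge(1-o(1))p/r^2$. ∎

## 7. Unknown Variance

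The corrections in Sections 3 and 5 are homogeneous of degree $-1$, so the method of Stein (1974, Section 6) applies to all the subproblems together. Suppose $X$ has covariance $\sigma^2I$, with $\sigma$ now unknown, and that an independent $S\sim\sigma^2\chi^2_n$ is observed. Under the loss with matrix $Q$, formula (2.1) shows that $X+Sg(X)/(n+2)$ has excess risk

$$\sigma^2\,\frac n{n+2}\,\Delta_Q(\xi/\sigma).$$

Thus these estimates remain no worse than $X$ in every protected subproblem, and their savings, in units of $\sigma^2$, are multiplied by $n/(n+2)$.

## REFERENCES

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.

Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* 70, 417–427.

Dey, D. K. and Berger, J. O. (1983). On truncation of shrinkage estimators in simultaneous estimation of normal means. *J. Amer. Statist. Assoc.* 78, 865–869.

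Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II: The empirical Bayes case. *J. Amer. Statist. Assoc.* 67, 130–139.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp.*, 13–22.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Koenker, R. and Gu, J. (2026). Robustifying empirical Bayes. arXiv:2603.00704.

Maruyama, Y. (2014). $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv preprint.

Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* 109, 503–519.

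Rothblum, G. N. and Yona, G. (2021). Multi-group agnostic PAC learnability. *Proc. 38th International Conference on Machine Learning*.

Shinozaki, N. (1980). Estimation of a multivariate normal mean with a class of quadratic loss functions. *J. Amer. Statist. Assoc.* 75, 973–976.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1, 197–206.

Stein, C. (1974). Estimation of the parameters of a multivariate normal distribution, I. Estimation of the means. Technical Report 63, Department of Statistics, Stanford University.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 163–179.
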